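# The Cost of Inverting a Pooling Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pools are needed to invert a Gaussian pooling layer efficiently when the pools are large. Let $N$ be the input dimension and $L$ the pool size. For $\ell_p$ pooling with any finite $p$, $O(N)$ pools suffice, uniformly in $L$. For max pooling, $O(N)$ pools still determine the signal, but efficient recovery has a sharp threshold at $NL/(4\log^2L)$ pools. Above it, logarithmically many forward and backward passes recover the signal. Below it, every algorithm needs a nearly linear number of passes even to correlate with the signal, and polynomials of nearly linear degree fail to detect it. Half rectification lowers the recovery threshold by exactly a factor $e$.

## 1 Introduction

A pooling layer applies a bank of linear filters, optionally rectifies the responses, and keeps one number from each group of responses. Bruna, Szlam and LeCun (2014) asked whether the input survives this operation. They gave conditions for injectivity and lower Lipschitz bounds. Their experiments suggested that $\ell_1$, $\ell_2$ and max pooling are about equally hard to invert, and that rectification makes inversion easier. They cautioned that both findings might depend on the optimizer, and asked for the right inversion algorithms.

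This paper answers these questions for Gaussian filters and large pools, with lower bounds that hold for every optimizer built from forward and backward passes. The first finding fails, by a factor almost as large as the pool size. The second holds for max pooling, with an exact constant.

### 1.1 $\ell_p$ pooling

A pool receives $L$ responses and returns their $\ell_p$ norm. After rectification, $p=1$ gives average pooling and $p=\infty$ gives the usual max pooling. Injectivity and stability have since been studied for rectified layers (Puthawala et al., 2022; Freeman and Haider, 2025) and for maxima over group orbits (Cahill et al., 2022). Such results say when an inverse exists and how regular it is. Our subject is the cost of computing it.

### 1.2 Phase reconstruction

With $L=1$ and no rectification, the problem is real phase retrieval. Well initialized alternating minimization is known to solve Gaussian phase retrieval (Netrapalli et al., 2013; Waldspurger, 2018). Convex programs handle norms of subspace projections (Bachoc and Ehler, 2015) and, given a good anchor vector, general convex measurements (Bahmani and Romberg, 2019).

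The closest results concern weak recovery, which asks only for positive correlation with the signal. Sharp spectral thresholds are due to Lu and Li (2020) and Mondelli and Montanari (2019). Troiani et al. (2024, 2025) give message passing thresholds for outputs that depend on a fixed number of responses. Damian et al. (2024) and Defilippis et al. (2026) study statistical–computational gaps in related index models. Levien and GrandPre (2026) study regression with max-pooled labels by methods of statistical physics.

For lower bounds, Celentano et al. (2020) prove that message passing is optimal among first order methods with a bounded number of iterations, when the number of measurements is proportional to $N$. Simchowitz et al. (2018) prove matrix-vector query lower bounds for PCA. In our setting the pool size and the number of pools per dimension both diverge, and we ask for recovery to arbitrary accuracy.

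### 1.3 Finding the "where"

A max pool reports the size of its largest response (the "what") and hides which filter produced it (the "where"). Given the locations, recovery is linear algebra. Without them, an algorithm has to treat the $L$ filters of a pool almost alike, which dilutes the one informative filter. For finite $p$, a constant fraction of the filters contribute to each output, and there is no dilution.

### 1.4 Contributions of this work

We give algorithms that invert a layer with the following numbers of pools.

| | without rectification | with rectification |
|---|---|---|
| $1\le p<\infty$, any $L$ | $C_pN$ | $C_pN$ |
| $p=\infty$, $L\to\infty$ | $(1+\varepsilon)\dfrac{NL}{4\log^2L}$ | $(1+\varepsilon)\dfrac{NL}{4e\log^2L}$ |

We prove that both constants in the second row are optimal among algorithms making at most $cN/\log^3N$ passes, with unlimited computation between passes. No conjecture is used. We also prove that the unrectified threshold is a barrier for polynomials of degree $cN/\log^2L$ in the weights.

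## 2 Recovery Thresholds of Pooling Operators

We begin with notation. Let $M=KL$, and let $F\in\mathbb R^{M\times N}$ have independent $N(0,1)$ entries, arranged in $K$ blocks $F_k\in\mathbb R^{L\times N}$. The pooling and rectified pooling operators are
$$P_p(x)_k=\|F_kx\|_p,\qquad R_p(x)_k=\|(F_kx)_+\|_p .$$
The signal $x$ is uniform on the unit sphere and independent of $F$. We write $z=Fx$, and $y_k=\psi(z_k)$ for the output of pool $k$. The error $d(v,x)$ is $\min_\pm|v\pm x|$ for $P_p$ and $|v-x|$ for $R_p$.

Limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$. The letter $\gamma$ denotes a standard normal variable. The operators $\Pi_V,\Pi_V^\perp$ project onto $V$ and its orthogonal complement.

A *pass* is a product $Fv$ (forward) or $F^Tw$ (backward). A *$q$-pass algorithm* receives $y$, makes $q$ adaptively chosen passes, and outputs a unit vector $\hat x$. It may use randomness and arbitrary measurable operations on exact real numbers. Gradient descent on any loss of the form $\mathcal L(y,Fv,v)$ is an example. So are power iteration, message passing, and alternating minimization with an iterative least squares step.

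A layer is *quickly invertible* if, for every $1\le b\le N$, an algorithm with $O(b+\log N)$ passes and polynomially many real operations achieves $d(\hat x,x)\le2^{-b}$ with high probability.

### 2.1 $\ell_p$ pooling with finite $p$

**Theorem 2.1.** *For each $p\in[1,\infty)$ there is $C_p$ such that $P_p$ and $R_p$ are quickly invertible whenever $K\ge C_pN$, for any $L=L(N)\ge1$.*

### 2.2 $\ell_\infty$ pooling

Large max pools do not destroy the signal, as the following elementary fact shows.

**Proposition 2.2.** *Almost surely, any $N+1$ nonzero outputs of $R_\infty$ determine $x$, and any $N+1$ outputs of $P_\infty$ determine $\pm x$.*

For $p=\infty$ we assume from now on that $L\to\infty$ and $L\le N^{C_0}$, where $C_0$ is any constant. Set
$$t=\sqrt{2\log L},\qquad K_*=\frac{NL}{t^4}=\frac{NL}{4\log^2L}.$$

**Theorem 2.3.** *Let $\kappa_c=1$ for $P_\infty$ and $\kappa_c=1/e$ for $R_\infty$. Fix $0<\varepsilon<1/e$.*

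1. *If $K\ge(\kappa_c+\varepsilon)K_*$, the layer is quickly invertible.*
2. *If $K\le(\kappa_c-\varepsilon)K_*$, every algorithm with at most $cN/(\log N\log^2L)$ passes satisfies $\langle\hat x,x\rangle^2\le1/\log L$ with high probability. Here $c=c(\varepsilon,C_0)>0$.*

With $N$ passes one can read $F$ and then search exhaustively. By Proposition 2.2, the number of passes in part 2 is therefore optimal up to logarithms once $K\ge2N$.

The two constants have a simple origin. In the proofs, an estimate with squared correlation $\theta/t^2$ can be improved at best to squared correlation $\kappa\mathcal E'(\theta)/t^2$, where $\kappa=K/K_*$ and
$$\mathcal E(\theta)=\cosh\theta\quad\text{for }P_\infty,\qquad \mathcal E(\theta)=e^\theta\quad\text{for }R_\infty .$$
Progress stops if $\kappa\mathcal E'(\theta)<\theta$ for some $\theta>0$, which happens exactly when $\kappa<\kappa_c$. The recursion $\theta\mapsto\kappa e^\theta$ also underlies the $\sqrt{N/e}$ hidden clique algorithm of Deshpande and Montanari (2015).

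### 2.3 Algorithms that read the weights

Let $\mathbb P$ be the law of $(F,y)$, and let $\mathbb Q$ be the product of its marginals. When $K>N$, under $\mathbb Q$ the vector $y$ almost surely has no preimage. An exact inverter therefore distinguishes the two laws.

**Theorem 2.4.** *Consider $P_\infty$ with $K\le(1-\varepsilon)K_*$. There are $c,C>0$, depending only on $\varepsilon$, such that for large $N$*
$$|\mathbb E_{\mathbb P}H-\mathbb E_{\mathbb Q}H|\le C\sqrt{\operatorname{Var}_{\mathbb Q}H}$$
*for every polynomial $H$ in $F$ of degree at most $cN/\log^2L$. The coefficients of $H$ may be arbitrary square integrable functions of $y$.*

Bounds of this kind are standard evidence for nearly exponential running time (Kunisky et al., 2022). They do not prove it, and the general heuristic has counterexamples (Buhai et al., 2025).

The upper bounds are assembled in Section 3. The other results of this section are proved in Appendix A.

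## 3 Recovery Algorithms

The algorithms have an initialization stage, an amplification stage (for $p=\infty$ only), and a local descent. The three propositions below are proved in Appendix B.

### 3.1 Initialization

**Finite $p$.** Let $\varphi(u)=|u|^p$ or $u_+^p$, according to the layer. Let $\tau_k$ be $(y_k^p-L\mathbb E\varphi(\gamma))/\sqrt L$, clipped at a large constant level. For $P_p$, run power iteration on
$$\sum_k\tau_k(F_k^TF_k-LI).\tag{1}$$
For $R_p$, normalize the vector $\sum_k\tau_kF_k^T\mathbf 1$.

**Max pooling.** Put $s(y)=L\,\mathbb P(|\gamma|>y)$ for $P_\infty$ and $s(y)=L\,\mathbb P(\gamma>y)$ for $R_\infty$. Then $s(y_k)$ converges in law to a standard exponential variable $S$.

We use weights $\tau_k=f(s(y_k))$, where $f$ is a step function with finitely many steps and $\mathbb Ef(S)^2=1$. Since $\mathbb E(1-S)^2=1$, the number
$$I_f=\mathbb E[f(S)(1-S)]$$
can be made arbitrarily close to $1$. For $P_\infty$, run power iteration on (1) with these weights, shifted by a multiple of the identity.

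**Rectified max pooling.** We use a form of message passing. It builds orthonormal vectors $w_i\in\mathbb R^M$ and $e_i\in\mathbb R^N$, with spans $W_i$ and $V_i$. Start from $\hat A_0=0$ and $h_0\equiv1$. At step $i$, draw a fresh standard Gaussian $\nu\in\mathbb R^M$ and set
$$\omega=M^{-1/2}\big(\tau_k\,h_i(\hat A_{i,kj})+\delta\nu_{kj}\big)_{k\le K,\,j\le L}.$$
Let $w_{i+1}$ be the normalization of $\Pi_{W_i}^\perp\omega$, and $e_{i+1}$ that of $\Pi_{V_i}^\perp F^Tw_{i+1}$. With $\beta_j=\langle\omega,w_j\rangle/|\omega|$, put
$$v_{i+1}=\sum_{j\le i+1}\beta_je_j,\qquad \hat A_{i+1}=\sum_{j\le i+1}\beta_j\Pi_{W_j}^\perp Fe_j .$$
The constant $\delta>0$ is small, and the $h_i$ are smooth truncated exponentials chosen in Appendix B.2.

**Proposition 3.1.** *With high probability and $O(\log N)$ passes, these procedures give a unit vector $v$ with the following properties.*

(a) *For finite $p$, any $r>0$ and $K\ge C(p,r)N$, we have $d(v,x)\le r$.*

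(b) *For $P_\infty$ and $K/K_*\to\kappa>1$, we have $|\langle v,x\rangle|\ge\rho_0(\kappa)>0$.*

(c) *For $R_\infty$, $K/K_*\to\kappa>1/e$ and any fixed $\mu_0$, we have $\langle v,x\rangle\ge\mu_0/t$.*

### 3.2 Amplification

A weak estimate lets us discard most of the filters in each pool. Let $y_*$ solve $s(y_*)=1$, and let $\pi$ be the density of a pool output on $(0,\infty)$. Given a unit vector $v$ and a level $\mu$, take $n=\lceil K_*/\mu\rceil$ unused pools and form
$$\hat g=\frac1{n\,\pi(y_*)}\sum_{k=1}^n\mathbf 1_{\{y_k>y_*\}}\Pi_v^\perp F_k^T\,h(F_kv),\qquad h(a)=\operatorname{sgn}(a)\mathbf 1_{\{|a|>\mu/2\}},$$
where $h$ acts coordinatewise.

**Proposition 3.2.** *Write $x=\rho v+\sigma u$, with $u\perp v$ a unit vector and $\sigma\ge0$. Suppose that $\rho\ge\mu/t$ and that $\mu$ exceeds a suitable absolute constant. With probability $1-O(N^{-1/2})$,*
$$|\hat g-\sigma u|\le t\,e^{-\mu^2/32},\qquad\langle\hat g,u\rangle\ge\sigma-\tfrac14 .$$

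### 3.3 Sign descent

The last stage is a subgradient method with geometrically decreasing steps, as in Goffin (1977). Let $\mathbf n(a)=\nabla\psi(a)/|\nabla\psi(a)|$, with $\mathbf n(a)=0$ if the gradient vanishes. Given a unit vector $v$ and a radius $r$, repeat:

1. Round $v$ to the grid $\frac r{100\sqrt N}\mathbb Z^N$ and normalize it.
2. Compute $U=\sum_k\operatorname{sgn}(y_k-\psi(F_kv))\,\Pi_v^\perp F_k^T\mathbf n(F_kv)$.
3. Replace $v$ by the normalization of $v+\frac r4U/|U|$, and $r$ by $0.8r$.

**Proposition 3.3.** *Let $r_0=c_p$ for finite $p$ and $r_0=c/t$ for $p=\infty$, with small enough constants. If $K\ge CN$, the following holds with high probability. Starting from $r=r_0/2$ and any $v$ with $d(v,x)\le r$, the inequality $d(v,x)\le r$ is preserved for $4N$ iterations.*

### 3.4 Analysis

Theorem 2.1 follows from Propositions 3.1(a) and 3.3.

For Theorem 2.3(1), spend $(\kappa_c+\varepsilon/2)K_*$ pools on initialization. In the rectified case, start at a large constant level $\mu=\mu_0$. While $\mu\le t/8$, replace $v$ by the normalization of $v+\hat g$. By Proposition 3.2, the new correlation is at least
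$$\frac{\rho+\sigma(\sigma-1/4)}{2+te^{-\mu^2/32}}\ge\frac{3/4}{2+te^{-\mu^2/32}}\ge\frac{2\mu}t ,$$
so we may double $\mu$. After $O(\log t)$ steps the correlation is at least $1/8$.

In both cases we now have $\rho\ge\rho_0$ for a constant $\rho_0>0$, after changing the sign of $x$ if necessary for $P_\infty$. Apply Proposition 3.2 once more, with $\mu=\rho_0t$. The unit vector $\hat g+\sqrt{1-|\hat g|^2}\,v$ is within $O(tL^{-\rho_0^2/16})=o(1/t)$ of $x$.

Amplification uses at most $3K_*/\mu_0\le\varepsilon K_*/2$ pools in total, and fails with probability $o(1)$. Proposition 3.3 completes the proof. $\square$

These results are consistent with the experiments of Bruna et al. (2014), which all used $L=2$. Since $\max(|a|,|b|)=(|a+b|+|a-b|)/2$, the Gaussian layers $P_1$ and $P_\infty$ pose the same problem at that size.

## 4 Conclusion

Injectivity does not predict the cost of inversion. For finite $p$, the number of pools needed for fast recovery is of the same order as the number needed for uniqueness. For max pooling the two differ by a factor of order $L/\log^2L$.

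One can also read $x$ as an unknown filter and $F_k$ as the $L$ disjoint patches of a training image. Theorem 2.3 then gives the sharp sample size for learning one max-pooled filter by forward and backward passes.

We assumed independent Gaussian filters, zero biases and a known signal norm. Weight sharing and several layers remain open. So does hardness for all polynomial time algorithms under a standard assumption, since our lower bounds cover only the two classes defined in Section 2.

## References

- C. Bachoc, M. Ehler (2015). Signal reconstruction from the magnitude of subspace components. *IEEE Trans. Inf. Theory*.
- S. Bahmani, J. Romberg (2019). Solving equations of random convex functions via anchored regression. *Found. Comput. Math.*
- Z. Bai, Y. Yin (1988). Convergence to the semicircle law. *Ann. Probab.*
- A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.
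- M. Bayati, A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- F. Benaych-Georges, R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- J. Bruna, A. Szlam, Y. LeCun (2014). Signal recovery from pooling representations. *ICML*; arXiv:1311.4025.
- R. Buhai, J. Hsieh, A. Jain, P. Kothari (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- J. Cahill, J. Iverson, D. Mixon, D. Packer (2022). Group-invariant max filtering. arXiv:2205.14039.
- M. Celentano, A. Montanari, Y. Wu (2020). The estimation error of general first order methods. arXiv:2002.12903.
- B. Collins, P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*
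- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
- Y. Deshpande, A. Montanari (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*
- D. Freeman, D. Haider (2025). Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. arXiv:2502.09898.
- J.-L. Goffin (1977). On convergence rates of subgradient optimization methods. *Math. Program.*
- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- D. Kunisky, A. Wein, A. Bandeira (2022). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
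- E. Levien, T. GrandPre (2026). Phase transitions in learning driven by extremal data. arXiv:2610.29531.
- Y. Lu, G. Li (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference*.
- M. Mondelli, A. Montanari (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*
- P. Netrapalli, P. Jain, S. Sanghavi (2013). Phase retrieval using alternating minimization. *NeurIPS*.
- M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop (2022). Globally injective ReLU networks. *JMLR*.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- E. Troiani et al. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- E. Troiani et al. (2025). Fundamental limits of learning in sequence multi-index models and deep attention networks. arXiv:2502.00901.
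- I. Waldspurger (2018). Phase retrieval with random Gaussian sensing vectors by alternating projections. *IEEE Trans. Inf. Theory*.

## A Proofs of results in Section 2

For $R_\infty$ we work with $y=\max_jz_j$ rather than its positive part. This only strengthens the lower bound. Initialization and amplification use $y$ only through comparisons with positive levels, so they are unaffected.

For both max pooling layers, $s=s(y)$ has density $(1-s/L)^{L-1}$ on $(0,L)$. For fixed $s$, the Gaussian tail estimate gives $y\sim t$ and $|s'(y)|\sim ts$.

### A.1 Proof of Proposition 2.2

Let $f_{kj}$ be the rows of $F_k$. Suppose $x'$ matches $N+1$ nonzero outputs. For each of these pools there are indices $j_k,j_k'$ and a sign $\epsilon_k$ with $\langle f_{kj'_k},x'\rangle=\epsilon_k\langle f_{kj_k},x\rangle$. Hence the square matrix with rows $(f_{kj_k'},\epsilon_k\langle f_{kj_k},x\rangle)$ is singular.

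There are finitely many such patterns. If some $j_k'\ne j_k$, the last entry of that row is a free variable with a nonzero cofactor, so the determinant is a nonzero polynomial in $F$. The same holds if $j'=j$ and two signs differ: take those two filters equal to $x$, and the others a basis of $x^\perp$.

Thus almost surely $j'=j$ and the signs agree, giving $x'=\pm x$. For $R_\infty$ all signs are positive. $\square$

### A.2 The information in one max pool

Let $\mathsf h_\beta$, $\beta\in\mathbb N^L$, be the orthonormal Hermite polynomials. For one pool, define
$$\Phi_y(m)=\sum_\beta m^{|\beta|}\,\mathbb E[\mathsf h_\beta(z)\mid y]^2,\qquad\Phi(m)=\mathbb E\Phi_y(m).$$
This is the overlap function used in low degree and Franz–Parisi calculations (Bandeira et al., 2022).

**Lemma A.1.** *Fix $\theta>0$ and let $D_y=\Phi_y(\theta/t^2)-1$. Then $L\,\mathbb ED_y\to\mathcal E(\theta)-1$ and $L\,\mathbb E\min(D_y,D_y^{3/2})\to0$.*

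*Proof.* Let $m=\theta/t^2$ and $\bar p=1-s/L$, and let $\phi$ be the normal density. Given $y$, a uniformly chosen coordinate attains the maximum, and the others are independent truncated normals. For $R_\infty$, the $n$th Hermite moments of these two kinds of coordinate are
$$a_n=\mathsf h_n(y),\qquad u_n=-\frac{\phi(y)\mathsf h_{n-1}(y)}{\bar p\sqrt n}\qquad(n\ge1).$$
For $P_\infty$, the odd moments vanish and $u_n$ is doubled for even $n\ge2$. In both cases $a_0=u_0=1$. Put $A=\sum m^na_n^2$, $B=\sum m^na_nu_n$ and $U=\sum m^nu_n^2$. Expanding the square gives
$$\Phi_y(m)=\tfrac1LAU^{L-1}+(1-\tfrac1L)B^2U^{L-2}.\tag{2}$$

Mehler's formula reads $\sum m^n\mathsf h_n(y)^2=(1-m^2)^{-1/2}e^{my^2/(1+m)}$. Parseval's identity gives $\sum u_n^2=1/\bar p$. Hence, for large $L$,
$$A\le2e^{my^2},\qquad U-1\le\frac{8m\,\phi(y)^2e^{my^2}}{\bar p^2},\qquad U-1\le\frac{m(1-\bar p)}{\bar p}.$$
Also $(B-1)^2\le(A-1)(U-1)$ and $B^2\le AU$.

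On $s>L/2$, the product of (2) with the density of $s$ is at most $A(\bar pU)^{L-1}\le A(1/2+m)^{L-1}$. Since $\int A\,ds\le2L\,\mathbb Ee^{m\gamma^2}$, this region contributes $o(1/L)$.

On $s\le L/2$ we have $0\le y\le\sqrt{2\log(L/s)}$ and $\phi(y)\le(1+y)s/L$. Thus $e^{my^2}\le e^\theta s^{-2m}$. Using $m(1+y)^2\le2e^{my^2}$, we obtain
$$A\le Cs^{-2m},\quad L^2(U-1)\le Cs^{2-4m},\quad L|B-1|\le Cs^{1-3m},\quad U^L\le e^{2ms}.$$
Consequently
$$0\le LD_y\le U^L\big(A+L|B^2-1|+L^2(U-1)\big)\le C(s^{-1/2}+s^2)e^{s/4},$$
while the density of $s$ is at most $e^{-s/2}$.

For fixed $s$, the nonvanishing moments with $n\ge1$ satisfy
$$m^{n/2}a_n\to\theta^{n/2}/\sqrt{n!},\qquad Lm^{n/2}u_n\to-s\,\theta^{n/2}/\sqrt{n!}.$$
The bounds above, applied at $2\theta$, justify summing these limits. So $A-1$, $L(B-1)$ and $L^2(U-1)$ tend to $\mathcal E(\theta)-1$ times $1$, $-s$ and $s^2$ respectively. By (2), $LD_y\to(\mathcal E(\theta)-1)(1-s)^2$. Dominated convergence gives both claims. $\square$

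The next lemma bounds the new information that any backward pass can extract.

**Lemma A.2.** *Let $K/K_*\to\kappa$, $m=\theta/t^2$ and $\theta'>\kappa\mathcal E'(\theta)$. Let $a,g\in\mathbb R^M$ be independent standard Gaussians, and let $y$ be the pooled outputs of $z=\sqrt m\,a+\sqrt{1-m}\,g$. Let the unit vector $w$ be any function of $(y,a)$ and independent randomness. Then, for large $N$,*
$$\mathbb P\big(\langle w,g\rangle\ge\sqrt{\theta'N}/t\big)\le e^{-cN/t^4},$$
*where $c>0$ depends only on $\kappa,\theta,\theta'$.*

*Proof.* Call the event $\mathcal B$. Put $\lambda=\sqrt{\theta'N}/t$ and $r=\delta/t^2$, with $\delta$ a small constant. Let $g'=\sqrt r\,g+\sqrt{1-r}\,\xi$, where $\xi$ is a fresh Gaussian. Then
$$\mathbb Ee^{\sqrt r\lambda\langle w,g'\rangle}\ge\mathbb P(\mathcal B)\,e^{r\lambda^2+r(1-r)\lambda^2/2}.\tag{3}$$

Let $\mathbb E_0$ denote expectation when $y,a,g'$ are independent with their true marginals. In one pool, the true law of $(y,a)$ has density
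$$X=\Lambda_{m,y}(a):=\sum_\beta m^{|\beta|/2}\mathbb E[\mathsf h_\beta(z)\mid y]\,\mathsf h_\beta(a).$$
The true law of $(y,a,g')$ has density $X'=\Lambda_{m',y}(a')$, where $m'=m+(1-m)r$ and $\sqrt{m'}a'=\sqrt m\,a+\sqrt{m'-m}\,g'$. Thus $\mathbb E_0[X'\mid y,a]=X$. The conditional variance $V$ of $X'$ given $(y,a)$ has mean $\Phi(m')-\Phi(m)$.

Change measure in (3) and apply Cauchy–Schwarz over $g'$, with $(y,a)$ fixed. The left side of (3) is then at most $e^{r\lambda^2}(\mathbb E_0\sqrt{X^2+V})^K$. Therefore
$$2\log\mathbb P(\mathcal B)\le2K\big(\mathbb E_0\sqrt{X^2+V}-1\big)-r(1-r)\lambda^2.\tag{4}$$
We have $\mathbb E_0X=1$ and
$$\sqrt{X^2+V}\le X+\frac V{2(1-\delta)}+\sqrt V\,\mathbf 1_{\{X<1-\delta\}}.$$

Let $D_y=\Phi_y((3\theta+\delta)/t^2)-1$. Given $y$, both $\mathbb E_0V$ and $\mathbb E_0(X-1)^2$ are at most $D_y$. Gaussian hypercontractivity, $\|\sum3^{-|\beta|/2}c_\beta\mathsf h_\beta\|_4^2\le\sum c_\beta^2$, gives $\mathbb E_0[(X-1)^4\mid y]\le D_y^2$. By Markov's inequality and Cauchy–Schwarz, the last term above has mean at most $\delta^{-2}\mathbb E\min(D_y,D_y^{3/2})=o(1/L)$.

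Lemma A.1 and (4) now give
$$2\log\mathbb P(\mathcal B)\le\frac N{t^4}\Big(\kappa\,\frac{\mathcal E(\theta+\delta)-\mathcal E(\theta)}{1-\delta}-\delta\theta'+o(1)\Big).$$
The bracket is negative for small $\delta$. $\square$

### A.3 What a sequence of passes reveals

We use the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Any algorithm can be simulated by *rounds*, one per pass. The rounds maintain subspaces $V_i=\operatorname{span}(e_1,\dots,e_i)$ and $W_i=\operatorname{span}(w_1,\dots,w_i)$ such that $F$ is known on $V_i$ and $F^TW_i\subset V_i$.

- In a *backward round*, the algorithm chooses a unit vector $w_i\perp W_{i-1}$. It learns $\Pi_{V_{i-1}}^\perp F^Tw_i=B_ie_i$, where $B_i>0$ and $|e_i|=1$. It then learns $Fe_i$.
- In a *forward round*, it chooses a unit vector $e_i\perp V_{i-1}$ and learns $Fe_i$. We set $w_i=0$.

Write $\Pi_{V_i}^\perp x=\sigma_iu_i$ with $|u_i|=1$. Put $c_i=\langle e_i,u_{i-1}\rangle$ and $d_i=\sqrt{1-c_i^2}$. Then $\sigma_i=d_1\cdots d_i$ and $\langle e_i,x\rangle=\sigma_{i-1}c_i$.

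**Lemma A.3.** *For $i\le N/2$ there are standard Gaussians $\xi_i\in\mathbb R^M$, each independent of $z$, of the earlier rounds and of $(w_i,e_i,B_i,c_i)$, with the following properties. Define $G_0=z$ and*
$$a_i=c_iG_{i-1}+d_i\xi_i,\qquad G_i=d_iG_{i-1}-c_i\xi_i,\qquad\zeta_i=\langle w_i,G_{i-1}\rangle.\tag{5}$$
*Then $Fe_i=B_iw_i+\Pi_{W_i}^\perp a_i$. Conditionally on $z$, the algorithm's randomness and $(e_j,B_j,c_j,a_j)_{j<i}$:*

- *In a backward round, $B_i^2=\zeta_i^2+\chi^2_{N-i}$ and $c_i=\zeta_i/B_i$. Independently, $e_i$ is uniform on the sphere of $V_{i-1}^\perp$.*
- *In a forward round, $c_i$ is a coordinate of a uniform unit vector in $\mathbb R^{N-i+1}$. By convention, $B_i^2$ is an independent $\chi^2_{N-i}$.*

*Proof.* We maintain three facts by induction:

1. Given $x$ and the conditioning variables, the block of $F$ from $(V_i+\mathbb Rx)^\perp$ to $W_i^\perp$ is standard Gaussian.
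2. Given only the conditioning variables, $u_i$ is uniform on the sphere of $V_i^\perp$.
3. $Fu_i=\Pi_{W_i}^\perp G_i$.

In a backward round, facts 1 and 3 show that $B_ie_i$ is $\zeta_iu_{i-1}$ plus a standard Gaussian in $(V_{i-1}+\mathbb Rx)^\perp$. In either kind of round we can write
$$e_i=c_iu_{i-1}+d_in_i,\qquad u_i=d_iu_{i-1}-c_in_i,$$
with $n_i$ a unit vector orthogonal to $V_{i-1}+\mathbb Rx$. In a backward round, $(u_{i-1},n_i)$ is a uniform orthonormal pair in $V_{i-1}^\perp$, independent of $B_i$. So is its rotation $(e_i,u_i)$. In a forward round, the law of $(c_i,u_i)$ follows from fact 2.

The vector $\Pi_{W_i}^\perp Fn_i$ is a fresh Gaussian. Complete it to $\xi_i$ by adding an independent Gaussian in $W_i$. Now apply $\Pi_{W_i}^\perp F$ to the last display, and note that $\Pi_{W_i}Fe_i=B_iw_i$ and $\Pi_{W_i}Fu_i=0$. This gives the formula for $Fe_i$ and fact 3. The block in fact 1 has not been examined. $\square$

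By (5), $(a_1,\dots,a_n,G_n)$ is an orthogonal transformation of $(z,\xi_1,\dots,\xi_n)$. Moreover,
$$z=\sum_{i\le n}\sigma_{i-1}c_ia_i+\sigma_nG_n,\qquad\langle w_i,G_n\rangle=\frac{\sigma_n}{\sigma_{i-1}}\zeta_i-\sum_{j=i}^n\frac{\sigma_nc_j}{\sigma_j}\langle w_i,\xi_j\rangle.\tag{6}$$

### A.4 Proof of Theorem 2.3(2)

An algorithm can ignore pools, so we may assume $K/K_*\to\kappa=\kappa_c-\varepsilon$. Choose $\theta\in(0,1]$ and $\delta\in(0,1/4)$ with
$$\theta':=(1-4\delta)^2\theta>\kappa\mathcal E'(\theta).$$
A small $\theta$ works for $P_\infty$, and $\theta=1$ works for $R_\infty$. Put $m=\theta/t^2$.

Count the output as a final forward pass, and let $q\le c'N/(t^4\log N)$ be the number of rounds. Let $T$ be the first $n$ with $\sum_{i\le n}c_i^2>m$. If $T>q$, then $\langle\hat x,x\rangle^2\le1-\sigma_q^2\le m$. It therefore suffices to prove $\mathbb P(T\le q)\to0$.

The difficulty is that the $c_i$ depend on $z$. We round them and then guess them in advance.

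**Step 1: rounding.** Round $c_i$ toward zero to a multiple $\bar c_i$ of $N^{-C_1}$, and put $\bar d_i=\sqrt{1-\bar c_i^2}$. Note that $G_i=(G_{i-1}-c_ia_i)/d_i$. Define likewise $\bar G_0=z$ and $\bar G_i=(\bar G_{i-1}-\bar c_ia_i)/\bar d_i$.

In Lemma A.3, $a_i$ is drawn from $N(c_iG_{i-1},d_i^2I)$. Let $\mathbb P'$ be the process that draws it from $N(\bar c_i\bar G_{i-1},\bar d_i^2I)$ instead, with all other rules unchanged. Stop both processes before drawing $a_T$.

Under $\mathbb P$, with high probability $|z|^2+\sum_i|\xi_i|^2\le2M(q+1)$. This also bounds each $|a_i|^2$ and $|G_i|^2$, and it is polynomial in $N$. Before time $T$ we have $\sigma_i^2\ge1-m$. By the first identity in (6), $|G_i-\bar G_i|\le N^{C-C_1}$, where $C$ depends only on $C_0$. The total variation distance between the two Gaussian kernels obeys a bound of the same form. For large $C_1$, the stopped processes can thus be coupled to agree with high probability.

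Also with high probability, all the $\chi^2$ variables lie between $(1-\delta/2)N$ and $2N$. The forward rounds contribute at most $\delta m/2$ to $\sum c_i^2$ with high probability, since their expected contribution is at most $2q/N=o(m)$.

On these events, $T=n$ implies $\sum_{i\le n}\zeta_i^2\ge(1-\delta/2)^2Nm$. Hence it implies
$$\mathcal B_n=\Big\{\sum_{i<n}\bar c_i^2\le m,\quad\max_{i<n}B_i^2\le N^{C_1},\quad\sum_{i\le n}\langle w_i,\bar G_{i-1}\rangle^2\ge(1-\delta)^2Nm\Big\}.$$
We conclude that $\mathbb P(T\le q)\le o(1)+\sum_{n\le q}\mathbb P'(T\ge n,\mathcal B_n)$.

**Step 2: guessing.** The event $\mathcal B_n$ depends only on the reduced record consisting of $z$, the algorithm's randomness and $(e_i,B_i,\bar c_i,a_i)_{i<n}$. Under $\mathbb P'$, the rules for $e_i$ and $a_i$ involve only this record.

The conditional density of $(\bar c_i,B_i^2)$, relative to counting measure times Lebesgue measure, is at most $1$. This is because a $\chi^2_{N-i}$ density is at most $1$.

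Let $\mathbb P^\circ$ instead draw these pairs in advance, independently and uniformly from $(N^{-C_1}\mathbb Z\cap[-\frac12,\frac12])\times[0,N^{C_1}]$. Comparing densities gives
$$\mathbb P'(T\ge n,\mathcal B_n)\le(2N^{2C_1})^q\,\mathbb P^\circ(\mathcal B_n).$$

**Step 3: fixed angles.** Under $\mathbb P^\circ$, condition on the guessed pairs, with $\sum_{i<n}\bar c_i^2\le m$. Drop the bars. Now (5) holds with deterministic $c_i$ and independent Gaussians $\xi_i$. Perform one more rotation (5), choosing $c_n$ so that $\sigma_n^2=1-m$.

The vectors $a_1,\dots,a_n,G_n$ are independent standard Gaussians. By (6), $z=\sqrt m\,a+\sqrt{1-m}\,G_n$, where $a$ is a fixed combination of the $a_i$ with coefficient vector of norm one. The combinations orthogonal to $a$ are independent of $(a,G_n)$. So $w_1,\dots,w_n$ are functions of $(y,a)$ and independent randomness. Lemma A.2 and a $\delta$-net of the sphere of $W_n$ give
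$$\mathbb P^\circ\big(|\Pi_{W_n}G_n|\ge(1-3\delta)\sqrt{Nm}\big)\le(3/\delta)^qe^{-cN/t^4}.$$

The variables $\langle w_i,\xi_j\rangle$, $i\le j$, are independent standard normals, if we substitute dummy variables when $w_i=0$. Thus the sums in the second identity of (6), for $i\le n$, are independent normals of variance at most $m$. Their squares add up to at most $\delta^2Nm$, except with probability $e^{-cN}$. Outside that exception, $\mathcal B_n$ implies
$$|\Pi_{W_n}G_n|\ge\big(\sqrt{1-m}\,(1-\delta)-\delta\big)\sqrt{Nm}\ge(1-3\delta)\sqrt{Nm}.$$

Altogether, $\mathbb P(T\le q)\le o(1)+\exp(Cq\log N-cN/t^4)$. This tends to zero for small $c'$. $\square$

### A.5 Proof of Theorem 2.4

Given $(x,y)$, expectation of polynomials in $F$ is represented by the Hermite series $\sum_\beta\mathbb E[\mathsf h_\beta(z)\mid y]\mathsf h_\beta(Fx)$, where now $\beta\in\mathbb N^M$. Also $x$ is independent of $y$, and
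$$\mathbb E\,\mathsf h_\beta(Fx)\mathsf h_{\beta'}(Fx')=\mathbf 1_{\{\beta=\beta'\}}\langle x,x'\rangle^{|\beta|}.$$
Hence
$$\sup_{\deg H\le D}\frac{(\mathbb E_{\mathbb P}H)^2}{\mathbb E_{\mathbb Q}H^2}=\mathbb E\,[\Phi(\rho)^K]_{\le D}.$$
Here $\rho$ is the inner product of two independent uniform unit vectors, and the bracket truncates the power series at degree $D$.

For $P_\infty$, the series $\Phi$ is even with nonnegative coefficients. By Lemma A.1, a small fixed $\theta$ and $m=\theta/t^2$ give $K(\Phi(m)-1)\le(1-\varepsilon/2)Nm^2/2$.

For $|\rho|\le m$ we have $\Phi(\rho)-1\le(\rho/m)^2(\Phi(m)-1)$. For $|\rho|>m$, the truncated series is at most $(|\rho|/m)^D\Phi(m)^K\le e^{D\rho^2/(2m^2)}\Phi(m)^K$. If $D\le\varepsilon Nm^2/4$, then in both cases
$$[\Phi(\rho)^K]_{\le D}\le e^{(1-\varepsilon/4)N\rho^2/2}.$$
The even moments of $\sqrt N\rho$ are at most those of $\gamma$, so the expectation is at most $2/\sqrt\varepsilon$. Apply this to $H-\mathbb E_{\mathbb Q}H$. $\square$

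## B Proofs of results in Section 3

### B.1 Two identities

Consider one max pool and a level $b>0$. Differentiating $\mathbb P(\psi(\lambda z)>b)$ at $\lambda=1$ in two ways gives
$$\mathbb E[\mathbf 1_{\{y>b\}}(|z|^2-L)]=b\,\pi(b).\tag{7}$$

Next, let $(z_j,A_j,G_j)_{j\le L}$ be independent Gaussian triples with standard marginals. Assume $\mathbb EA_jG_j=0$, $\mathbb Ez_jA_j=\rho$ and $\mathbb Ez_jG_j=\sigma$. Let $h$ be bounded, and odd in the case of $P_\infty$. Then
$$\mathbb E[\mathbf 1_{\{y>b\}}\langle h(A),G\rangle]=\sigma\,\pi(b)\,\mathbb Eh\big(\rho b+\sqrt{1-\rho^2}\,\gamma\big).\tag{8}$$
Indeed, $G$ is independent of $(A,z-\sigma G)$. For smooth $\tau$, Gaussian integration by parts gives
$$\mathbb E[\tau(y)\langle h(A),G\rangle]=\sigma\,\mathbb E[\tau'(y)\langle h(A),\nabla\psi(z)\rangle].$$
Only the maximizing coordinate contributes on the right. Condition on $z$ and let $\tau$ approach the indicator.

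Finally, write $f(s)=\alpha_0+\sum_l\alpha_l\mathbf 1_{\{s<s_l\}}$, and let $s(b_l)=s_l$. Then $b_l\sim t$ and
$$t^{-1}\sum_l\alpha_l\pi(b_l)\to\sum_l\alpha_ls_le^{-s_l}=I_f.\tag{9}$$

### B.2 Proof of Proposition 3.1

**(a)** Divided by $K\sqrt L$, the matrix (1) has mean $\lambda xx^T$, where $\lambda=\mathbb E[\tau_1(|z_1|^2-L)]/\sqrt L$. Without clipping, $\lambda$ would equal $p\,\mathbb E\varphi(\gamma)>0$. The unclipped weight has a fourth moment bounded uniformly in $L$. So a large constant clipping level preserves half of this value.

For a fixed unit vector $v$, the variable $\tau_k(|F_kv|^2-L)/\sqrt L$ is subexponential, uniformly in $L$. Bernstein's inequality and a net bound the operator norm error by $C_p\sqrt{N/K}$ with high probability. Power iteration from a Gaussian start then proves the claim for $P_p$.

For $R_p$, the same argument applies to $(K\sqrt L)^{-1}\sum\tau_kF_k^T\mathbf 1$. Its mean is $\lambda'x$, with $\lambda'\ge\frac12\mathbb E[\gamma\varphi(\gamma)]>0$.

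**(b)** Choose $f$ with $\lambda:=\sqrt\kappa I_f>1$, and let $X$ be (1) divided by $\sqrt{NM}$. Let $\chi_k^2$ be fresh independent chi-square variables with $L$ degrees of freedom, and put
$$F_k'=F_k+(\chi_k/|z_k|-1)z_kx^T.$$
By rotation invariance in $\mathbb R^L$, the matrices $F_k'^TF_k'$ are standard Wishart matrices independent of $(x,z)$. Define $X'$ like $X$, using $F'$ and the same weights. Then
$$\sqrt{NM}(X-X')=\sum_k\tau_k(|z_k|^2-\chi_k^2)\,xx^T+xg^T+gx^T,$$
where $g=\sum_k\tau_k(|z_k|-\chi_k)\Pi_x^\perp F_k^Tz_k/|z_k|$. Since $\operatorname{Var}\chi_k\le1$, we have $\mathbb E|g|^2\le CNK=o(NM)$.

By (7) and (9), the scalar sum has mean $(1+o(1))Kt^2I_f$. Its variance is $O(M)$. Hence $\|X-X'-\lambda xx^T\|\to0$ in probability.

Condition on $y$ and group the pools by the value of $\tau_k$. This gives a finite sum
$$X'=\sum_l\beta_l\frac{H_l^TH_l-n_lI}{\sqrt{n_lN}}.$$
Here the $H_l$ are independent $n_l\times N$ Gaussian matrices, $n_l/N\to\infty$, and the $\beta_l$ converge with $\sum\beta_l^2\to1$.

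Each fraction has the semicircle law on $[-2,2]$ as its limiting spectral distribution (Bai and Yin, 1988). Independent orthogonally invariant matrices with bounded norms and limiting spectral distributions are asymptotically free (Collins and Śniady, 2006). Thus $X'$ has the same limiting law.

We next exclude outliers. With high probability, $\big||H_lv|-\sqrt{n_l}\big|\le2\sqrt N$ for all unit $v$. So, uniformly in $v$,
$$v^TX'v=\frac2{\sqrt N}\sum_l\beta_l(|H_lv|-\sqrt{n_l})+o(1).$$
For a continuous function $U$ on the sphere and real $\beta$, the Slepian and Gordon inequalities (Gordon, 1985) give
$$\mathbb E\max_v\{U(v)+\beta|H_lv|\}\le\mathbb E\max_v\{U(v)+\beta\langle g_l,v\rangle\}+\beta\,\mathbb E|g_l'|,$$
with standard Gaussians $g_l\in\mathbb R^N$ and $g_l'\in\mathbb R^{n_l}$. Applying this for each $l$ bounds the expected maximum of $\sum_l\beta_l(|H_lv|-\sqrt{n_l})$ by $(1+o(1))\sqrt N$. Gaussian concentration, and the same argument for $-X'$, give $\|X'\|\le2+o(1)$ with high probability.

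We finish with the rank one argument of Benaych-Georges and Nadakuditi (2011). By orthogonal invariance, for $\eta>2$,
$$x^T(\eta-X')^{-1}x\to\tfrac12\big(\eta-\sqrt{\eta^2-4}\big).$$
The limit exceeds $1/\lambda$ when $\eta<\lambda+1/\lambda$. In that case $X'+\lambda xx^T$ has an eigenvalue above $\eta$.

Power iteration on $X+(\lambda+3)I$ therefore finds, in $O(\log N)$ steps, a unit $v$ with $v^TXv\ge\lambda+1/\lambda-\delta$. It follows that $\lambda\langle v,x\rangle^2\ge\lambda+1/\lambda-2-2\delta$, which is positive for small $\delta$.

**(c)** Take the $h_i$ smooth and bounded, with bounded derivatives and $\mathbb Eh_i(\gamma)^2=1$. Define
$$\lambda_0=0,\qquad\lambda_{i+1}=\sqrt{\frac\kappa{1+\delta^2}}\;I_f\;\mathbb Eh_i(\lambda_i+\gamma).$$
The function $h(a)=e^{\lambda a-\lambda^2}$ has $\mathbb Eh(\gamma)^2=1$ and $\mathbb Eh(\lambda+\gamma)=e^{\lambda^2/2}$. Let $h_i$ approximate it in Gaussian $L^2$, with $\lambda=\lambda_i$. Take $\delta$ small and $I_f$ near $1$.

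We then have $\lambda_{i+1}^2\ge\kappa'e^{\lambda_i^2}$ for some $\kappa'>1/e$. Since $e^u\ge eu$, it follows that $\lambda_i\to\infty$. It remains to prove, for each fixed $i\ge1$, that
$$\zeta_j=O_{\mathbb P}(\sqrt N/t)\quad(j\le i),\qquad t\langle v_i,x\rangle\to\lambda_i\ \text{ in probability}.\tag{10}$$

The procedure consists of backward rounds, so Lemma A.3 applies. Assume (10) at step $i$. Then $B_j\sim\sqrt N$ and $c_j=O_{\mathbb P}(1/t)$ for $j\le i$. By (6),
$$\langle w_j,G_l\rangle=(1+o_{\mathbb P}(1))\zeta_j+O_{\mathbb P}(1)\qquad(j\le i,\ \ j-1\le l\le i).\tag{11}$$
Hence $|\Pi_{W_j}a_j|=O_{\mathbb P}(\sqrt N/t^2)$.

Let $A=\sum_{j\le i}\beta_ja_j$, with the coefficients that define $v_i$. Then $|\hat A_i-A|=O_{\mathbb P}(\sqrt N/t^2)$. Since $h_i$ is Lipschitz and $|G_i|=O_{\mathbb P}(\sqrt M)$,
$$\langle\omega,G_i\rangle=M^{-1/2}\sum_k\tau_k\langle h_i(A_k),G_{i,k}\rangle+O_{\mathbb P}(\sqrt N/t^2).$$

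Let $\Xi$ be the Gaussian matrix with columns $z,\xi_1,\dots,\xi_i$. Then $(A,G_i)=(\Xi\alpha,\Xi\alpha')$ for random orthonormal $\alpha,\alpha'\in\mathbb R^{i+1}$. Their first coordinates are $\langle v_i,x\rangle$ and $\sigma_i$.

To handle this randomness, consider arbitrary deterministic $\alpha,\alpha'$. Subtract from $h_i(\langle\Xi_{kj},\alpha\rangle)\langle\Xi_{kj},\alpha'\rangle$ its mean, which is zero for orthogonal pairs. Multiply by $\tau_kM^{-1/2}$, sum over $k,j$, and call the result $Z(\alpha,\alpha')$.

The pools are independent, the weights are bounded, and the centered terms in a pool are independent. So $Z$ and each of its partial derivatives have variance $O(1)$ on bounded sets. Sobolev's inequality in this fixed dimension gives $\sup|Z-\mathbb EZ|=O_{\mathbb P}(1)$ over orthonormal pairs.

We may therefore evaluate $\mathbb EZ$ at the random pair, using (8) and (9). Since $K/\sqrt M\sim\sqrt{\kappa N}/t^2$,
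$$\langle\omega,G_i\rangle=\frac{\sqrt{\kappa N}}t\big(I_f\,\mathbb Eh_i(\lambda_i+\gamma)+o_{\mathbb P}(1)\big).\tag{12}$$
For $i=0$, where $h_0=1$ and $G_0=z$, (12) follows directly from (8), (9) and Chebyshev's inequality. This starts the induction.

The vector $A$ is within $o_{\mathbb P}(\sqrt M)$ of a unit combination of $\xi_1,\dots,\xi_i$, and these vectors are independent of $y$. The law of large numbers holds uniformly over such combinations, by Lipschitz continuity. Thus $|\omega|^2\to1+\delta^2$. The fresh vector $\nu$ also ensures $|\Pi_{W_i}^\perp\omega|\ge\delta-o_{\mathbb P}(1)$. Hence
$$|\zeta_{i+1}|\le\frac{|\langle\omega,G_i\rangle|+|\omega|\,|\Pi_{W_i}G_i|}{|\Pi_{W_i}^\perp\omega|}=O_{\mathbb P}(\sqrt N/t).$$
Finally, (11) gives, with the new coefficients $\beta_j$,
$$\langle v_{i+1},x\rangle=\sum_{j\le i+1}\beta_j\frac{\sigma_{j-1}\zeta_j}{B_j}=\frac{\langle\omega,G_i\rangle}{|\omega|\sqrt N}+o_{\mathbb P}(1/t).$$
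Together with (12), this proves (10) at step $i+1$. $\square$

### B.3 Proof of Proposition 3.2

Write $\hat g=Yu+Z$, with $Z\perp u,v$. For large $L$ we have $y_*\ge3t/4$ and $\pi(y_*)\ge t/3$. By (8), $\mathbb EY=\sigma\,\mathbb Eh(\rho y_*+\sigma\gamma)$. Since $\rho y_*\ge3\mu/4$,
$$|\mathbb EY-\sigma|\le2\,\mathbb P(\gamma\ge\mu/4)\le e^{-\mu^2/32}.$$

We have $\mathbb E|h(F_kv)|^2\le Le^{-\mu^2/8}$. Put $\eta=Le^{-\mu^2/8}/(n\pi(y_*)^2)$, so that $N\eta\le9\mu t^2e^{-\mu^2/8}$. Dropping the indicator in the second moment gives $\operatorname{Var}Y\le\eta$. Thus $|Y-\mathbb EY|\le N^{1/4}\sqrt\eta$ with probability at least $1-N^{-1/2}$.

Given all the $F_ku$ and $F_kv$, the vector $Z$ is an isotropic Gaussian in $\{u,v\}^\perp$. Its coordinate variance is at most $\sum_k|h(F_kv)|^2/(n\pi(y_*))^2$. The numerator is binomial with mean at most $nLe^{-\mu^2/8}$, and this bound exceeds $N$ because $\mu\le t$. Chernoff bounds give $|Z|^2\le4N\eta$ with probability $1-O(e^{-cN})$.

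Adding the three errors proves both claims for large $\mu$. $\square$

### B.4 Proof of Proposition 3.3

Let $a,g\in\mathbb R^L$ be independent standard Gaussians, and put $\Delta=\langle\mathbf n(a),g\rangle$. We first show that, for $0<\sigma\le r_0$ and $\rho=\sqrt{1-\sigma^2}$,
$$\mathbb E\big[\operatorname{sgn}(\psi(\rho a+\sigma g)-\psi(a))\,\Delta\big]\ge\tfrac13.\tag{13}$$
Since $\mathbb P(\mathbf n(a)\ne0)\ge1/2$, we have $\mathbb E|\Delta|>0.39$. By Cauchy–Schwarz, it suffices to show that the following event has small probability: $\mathbf n(a)\ne0$, and the sign in (13) differs from $\operatorname{sgn}\Delta$.

For finite $p$, write
$$\sum_j\big(\varphi(\rho a_j+\sigma g_j)-\varphi(a_j)\big)=\sigma|\varphi'(a)|\Delta+\mathrm{Rem}.$$
The remainder is a sum of $L$ independent centered terms. By dominated convergence, each has variance $o(\sigma^2)$ as $\sigma\to0$. The probability of disagreement is therefore at most
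$$\mathbb P(0<|\varphi'(a)|\le\delta\sqrt L)+\mathbb P(|\gamma|\le\delta)+\delta^{-4}o_{\sigma\to0}(1).$$
The first term tends to zero with $\delta$, uniformly in $L$. For large $L$ this follows from the law of large numbers, and for each of the finitely many other $L$ it is immediate. Choosing $\delta$ and then $r_0$ proves (13).

For $p=\infty$, convexity gives $\psi(\rho a+\sigma g)-\psi(a)\ge\sigma(\Delta-\sigma\psi(a))$. So the event that the left side is positive contains $\{\Delta>0\}$, up to a set of probability $\sigma\mathbb E\psi(a)\le2\sigma t$. By exchangeability that event has probability at most $1/2$, while $\mathbb P(\Delta>0)\ge1/2-2^{-L}$. Ties have probability zero when $\mathbf n(a)\ne0$. Disagreement thus has probability at most $4\sigma t+2^{-L}$, which proves (13) for $r_0=c/t$.

Now take $r_0\le1/10$. Fix $r\le r_0/2$ and a deterministic unit vector $v\ne x$ with $|v-x|\le1.01r$. Write $x=\rho v+\sigma u$.

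The variable $\langle U,u\rangle$ is a sum of $K$ independent subgaussian terms, each of mean at least $1/3$ by (13). Given $Fu$ and $Fv$, the rest of $U$ is Gaussian with coordinate variance at most $K$. If $K\ge CN$, then with probability $1-O(e^{-cK})$ the first part is at least $K/4$ and the second has norm at most $K/80$. In that case $|U/|U|-u|\le1/20$.

The direction of $x-v$ is within $0.03$ of $u$. The step therefore leaves an error of at most
$$\big||x-v|-r/4\big|+0.02r\le0.8r.$$
This bound is trivial if $v=x$. Since $U\perp v$, normalization is a projection onto the unit ball and does not increase the error.

Rounding and normalization move an iterate by at most $r/100$. By a volume count, there are at most $C_2^N$ possible rounded iterates at each radius, for an absolute constant $C_2$. A union bound over these points and the $4N$ radii, and over $\pm x$ for $P_p$, completes the proof when $K/N$ is a large enough constant. $\square$
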